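# The Exact Limit of Double Machine Learning with Sparse Optimal Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double/debiased machine learning (DML) estimates a structural coefficient efficiently whenever the optimal instrument is learned consistently. We determine what is possible when it cannot be. In the Gaussian instrumental variables model with $N$ observations and $s$ relevant instruments among $p$, let $s\log(p/N)/N\to\kappa$. We prove that the asymptotic minimax variance, over all estimators, is $\sigma^2/[\mu-\tau^2(e^{2\kappa}-1)]_+$. Here $\sigma^2/\mu$ is the semiparametric efficiency bound, and $\tau^2$ is the variance of the first-stage error conditional on the structural error. The classical bound is therefore uniformly attainable only if $\kappa=0$, but root-$N$ inference survives up to a sharp positive value of $\kappa$. Cross-fitted estimators come arbitrarily close to the new bound as the number of folds increases, even when the correlation among instruments is unknown. They use the outcome to learn the instrument. This matters: there is a range of $\kappa$ in which DML with any first-stage regression method fails to be root-$N$ consistent, although fully efficient estimation is possible. We also obtain bounds for each configuration of coefficient sizes, and the corresponding result for randomized experiments.

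## 1. Introduction and Motivation

### 1.1. Motivation

Chernozhukov et al. (2018), henceforth CCDDHNR, single out a few problems in which DML needs nothing more than consistency of the nuisance estimator. The optimal instrument problem is the first on their list, and it is also their main illustration of the gain from sample splitting. We ask how far their result for this problem can be extended, by DML or by any other method.

**Example 1.1 (Sparse Optimal Instruments).** We observe $N$ independent copies of $(Y,D,Z)$, where
$$
Y=D\theta+U,\qquad D=Z'\beta+V. \tag{1.1}
$$
The instruments $Z\sim N(0,\Sigma)$ take values in $\mathbb R^p$ and are independent of $(U,V)\sim N(0,\Omega)$. The vector $\beta$ has at most $s$ nonzero entries. All parameters are unknown. Write
$$
\sigma^2=\mathrm{Var}(U),\quad \sigma_V^2=\mathrm{Var}(V),\quad \rho=\mathrm{Corr}(U,V),\quad \tau^2=\sigma_V^2(1-\rho^2),\quad \mu=\beta'\Sigma\beta .
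$$
The efficiency bound of Chamberlain (1987) is $\sigma^2/\mu$. With sample splitting, it is attained under the usual design conditions when $s\log p=o(N)$; see Belloni et al. (2012). ∎

**The Cost of Learning the Instrument.** Suppose instead that $s\log(p/N)/N\to\kappa$. We show that the smallest variance any estimator can guarantee is
$$
\frac{\sigma^2}{[\mu-\tau^2(e^{2\kappa}-1)]_+}. \tag{1.2}
$$
Heuristically, there are about $e^{\kappa N}$ candidate sets of instruments, and the best irrelevant set explains a fraction $1-e^{-2\kappa}$ of any residual. A diffuse component of $Z'\beta$ with variance $w$ therefore looks like noise if $w/(w+\tau^2)<1-e^{-2\kappa}$. Formula (1.2) subtracts the largest such component from $\mu$.

*Table 1. Ratio of (1.2) to the classical bound when $\mu=\sigma_V^2$.*

| | $\kappa=0.1$ | $\kappa=0.25$ | $\kappa=0.5$ | $\kappa=0.75$ |
|---|---|---|---|---|
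| $\rho^2=0$ | 1.28 | 2.85 | ∞ | ∞ |
| $\rho^2=0.5$ | 1.12 | 1.48 | 7.10 | ∞ |
| $\rho^2=0.75$ | 1.06 | 1.19 | 1.75 | 7.72 |

**The Role of the Outcome.** The noise level in (1.2) is $\tau^2$ rather than $\sigma_V^2$. Endogeneity helps, because the outcome reveals part of the first-stage error. The standard implementation of DML regresses $D$ on $Z$ and discards this information. That costs nothing when $\kappa=0$. When $\kappa>0$ it can turn full efficiency into failure of root-$N$ consistency, whichever regression method is used.

**Scope.** The lower bounds carry over to any model that contains the Gaussian one, but the matching upper bounds use normality of the instruments. Our estimators search or integrate over subsets of instruments. We do not show that the bound can be attained in polynomial time.

### 1.2. Literature Overview

The paper connects two bodies of research. The first concerns efficiency with many instruments or controls. For sparse first stages, Belloni et al. (2012) and CCDDHNR cover $\kappa=0$. For unrestricted first stages with $p<N$ proportional to $N$, Bekker (1994), Chioda and Jansson (2009) and Anderson et al. (2010) obtain the variance of limited information maximum likelihood and its optimality in classes of procedures. That variance also depends on $\tau^2$, and (1.2) can be read as its sparse counterpart. Lower bounds under sparsity, such as Cai and Guo (2017) and Bradic et al. (2019), determine rates. So do the black-box bounds of Balakrishnan et al. (2023), Jin and Syrgkanis (2025) and Hu and Simchi-Levi (2026). We know of no earlier exact variance bound, or exact root-$N$ threshold, for sparse instruments with $\kappa>0$.

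The second concerns the limits of sparse regression. Verzelen (2012) showed that prediction risk grows exponentially in $\kappa$, with unspecified constants. Guo et al. (2024) found the sharp constant when $\kappa=0$. The closest work is Reeves et al. (2019), who found an all-or-nothing threshold for recovering $\beta$ when its nonzero entries are equal, $s$ is of smaller order than $\sqrt p$, and the signal-to-noise ratio is large. Our threshold for equal coefficients is theirs with noise variance $\tau^2$. We allow arbitrary coefficients, any $p\gg N$ with $\log p=o(N)$, and any fixed signal-to-noise ratio. Also, failure to recover $\beta$ does not by itself limit inference on $\theta$, so a comparison of experiments at the scale $N^{-1/2}$ is needed.

Several of our tools are borrowed. The block prior comes from the superposition codes of Joseph and Barron (2012), and Lemma A.1 adapts the soft-covering argument of Hayashi (2006) and Cuff (2013). Definition 2.2 parallels the maximal decodable subset of Motahari and Khandani (2011). The selection rule is a bivariate relative of the criterion of Chen and Chen (2008). Section 3.2 uses the chain-rule bound of Yang and Barron (1999), a reduction to Gaussian prediction in the spirit of Reeves and Pfister (2019), and the independence exploited by Kleibergen (2002) and Moreira (2003). Random thresholds and random rounding are used for stability as in Impagliazzo et al. (2022).

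**Plan of the Paper.** Section 2 states the bound and the impossibility results. Section 3 constructs the estimators. Section 4 treats randomized experiments. Proofs are in the Appendix.

**Notation.** We write $[s]=\{1,\dots,s\}$, $\|x\|_\Sigma^2=x'\Sigma x$, and $x_T$ for $x$ with the entries outside $T$ set to zero. Matrix norms are operator norms. Bold letters stack observations. Kullback–Leibler divergence is $\mathrm{KL}$ and mutual information is $I(\cdot\,;\cdot)$. Constants $c,C$ do not depend on $N$, and $1/0=\infty$.

## 2. The Efficiency Bound

### 2.1. Framework and Main Result

The following condition is maintained throughout.

**Assumption 2.1 (Dimension and Sparsity).** Let $L=\log(p/N)$. Then $L\to\infty$, $L=o(N)$, $s\ge1$, and $sL/N\to\kappa\in[0,\infty)$.

Fix $\theta_0$, a positive definite $\Omega_0$, constants $\mu>0$ and $C_0>1\vee\sqrt\mu$, and a sequence $\delta_N\to0$ with $\sqrt N\delta_N\to\infty$. From now on $\sigma^2,\sigma_V^2,\rho,\tau^2$ and $\gamma=\rho\sigma_V/\sigma$ refer to $\Omega_0$. Let $\mathcal P_N$ be the set of laws in Example 1.1 with $\Sigma$ positive definite and
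$$
\|\Sigma\|\vee\|\beta\|\le C_0,\qquad |\theta-\theta_0|\vee\|\Omega-\Omega_0\|\vee|\beta'\Sigma\beta-\mu|\le\delta_N .
$$
Localization only serves to give the bound a definite value. Our estimators do not use $(\theta_0,\Omega_0,\mu)$.

**Definition 2.1 (Minimax Variance).** For a sequence of classes $\mathcal Q_N$, let
$$
\mathcal R_N(M)=\inf_{\hat\theta}\sup_{P\in\mathcal Q_N}\mathrm E_P\big[N(\hat\theta-\theta)^2\wedge M\big],
$$
where the infimum is over all estimators, possibly randomized. The minimax variance is the common value, when there is one, of $\lim_{M\to\infty}\liminf_N\mathcal R_N(M)$ and $\lim_{M\to\infty}\limsup_N\mathcal R_N(M)$.

**Theorem 2.1 (Efficiency Bound with Sparse Instruments).** *The minimax variance over $\mathcal P_N$ equals (1.2). It is the same if $\Sigma=I_p$ is known. A uniformly root-$N$ consistent estimator exists if and only if $2\kappa<\log(1+\mu/\tau^2)$.*

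### 2.2. A Bound for Each Configuration of Coefficients

A *profile* is a vector $b=b_N\in\mathbb R^s$ with $\|b\|^2=\mu$. Let $\mathcal P_N(b)$ contain the laws in $\mathcal P_N$ for which $\Sigma=I_p$ and $\beta$ is obtained by placing a positive multiple of $b$ in $s$ of the $p$ coordinates. The relative sizes of the coefficients are then known, and their positions are not.

**Definition 2.2 (Learnable Strength).** For $T\subset[s]$ and $\lambda>0$, let
$$
r(T)=\tau^2+\mu-\|b_T\|^2,\qquad \varphi_\lambda(T)=\log r(T)+2\lambda|T|L/N .
$$
Let $T_\lambda$ minimize $\varphi_\lambda$, with ties broken by a fixed ordering, and put $\mu_\lambda=\|b_{T_\lambda}\|^2$.

The set $T_\lambda$ collects the largest coefficients. Comparing the optimality conditions at two values of $\lambda$ shows that $|T_\lambda|$ and $\mu_\lambda$ are nonincreasing in $\lambda$. The critical value will be $\lambda=1$.

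**Theorem 2.2 (Lower Bound).** *Fix $\lambda\in(0,1)$ and any sequence of profiles.*

*(a) Over $\mathcal P_N(b)$, for every $M>0$,*
$$
\mathcal R_N(M)\ge\big(\mu_\lambda/\sigma^2+4\pi^2/M\big)^{-1}-o(1).
$$

*(b) Suppose that $\mu_\lambda=0$ for all large $N$, and replace $\delta_N$ by any positive constant. Let $a=(1-\sqrt\lambda)^2/8$. There is $c>0$ such that, for all large $N$,*
$$
\inf_{\hat\theta}\sup_{P\in\mathcal P_N(b)}\mathrm P_P\Big(|\hat\theta-\theta|\ge c\min\{1,\ s^{-1/2}(p/N)^{a}\}\Big)\ge\frac14 .
$$

In case (b), even uniform consistency is impossible once $p\ge N^{1+1/(2a)}$. We do not claim that the exponent $a$ is sharp.

### 2.3. Instruments Learned from the First Stage Alone

Fix $K\ge2$ and partition $[N]$ into equal folds $I_1,\dots,I_K$, assuming that $K$ divides $N$. Given fitted instruments $\hat\eta_i$, the DML2 estimator of CCDDHNR is
$$
\tilde\theta=\sum_{i=1}^N\hat\eta_iY_i\Big/\sum_{i=1}^N\hat\eta_iD_i. \tag{2.1}
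$$
We count a zero denominator as an infinite error. A *first-stage learner* computes $(\hat\eta_i)_{i\in I_k}$ from $(D_i)_{i\notin I_k}$, all the $Z_i$, and independent randomness. Any regression of $D$ on $Z$ qualifies, including lasso, forests, neural nets and their ensembles. The *flat profile* has $b_j=\sqrt{\mu/s}$ for all $j$.

**Theorem 2.3 (Failure of First-Stage Learners).** *Let $b$ be flat and suppose that $\mu<\sigma_V^2(e^{2\kappa K/(K-1)}-1)$. For every first-stage learner and every $M$,*
$$
\sup_{P\in\mathcal P_N(b)}\mathrm P_P\big(\sqrt N|\tilde\theta-\theta|>M\big)\to1 .
$$

## 3. DML Estimators That Attain the Bound

Both estimators in this section have the form (2.1), with $\hat\eta_i=Z_i'\hat\beta_k$ for $i\in I_k$. Let
$$
\hat\mu=\frac1N\sum_{i=1}^N\hat\eta_i^2,\qquad \hat\sigma^2=\frac1N\sum_{i=1}^N(Y_i-D_i\tilde\theta)^2 .
$$

### 3.1. Independent Instruments

**Definition 3.1 (DML with Joint Selection).** Fix $K/(K-1)<\lambda_1<\lambda_2$.

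1. Draw one value $\Lambda$ uniformly from $[\lambda_1,\lambda_2]$.
2. On each training sample $I_k^c$, let $\hat\Omega(S)$ be the $2\times2$ matrix of average cross-products of the residuals from regressing $Y$ and $D$ on the instruments in $S$. Choose $\hat S_k$ to minimize
$$
\log\det\hat\Omega(S)+2\Lambda|S|L/N\quad\text{over }|S|\le N/\sqrt L .
$$
3. Obtain $\hat\beta_k$ by least squares of $D$ on the instruments in $\hat S_k$, again on $I_k^c$.

The procedure uses neither $b$ nor $s$. The random penalty avoids near-ties between different models, so that all folds learn nearly the same instrument.

**Theorem 3.1 (Properties of Joint Selection).** *If $\liminf_N\mu_{\lambda_2}>0$, then uniformly over $\mathcal P_N(b)$,*
$$
\sqrt{N\hat\mu}\,(\tilde\theta-\theta)/\hat\sigma\leadsto N(0,1),\qquad \hat\mu=\mu_\Lambda+o_P(1)\ge\mu_{\lambda_2}-o_P(1).
$$

**Corollary 3.1 (Exact Bound for a Profile).** *If $\lim_{\lambda\to1}\limsup_N|\mu_\lambda-\mu_*|=0$ for some number $\mu_*$, the minimax variance over $\mathcal P_N(b)$ is $\sigma^2/\mu_*$. For the flat profile it is $\sigma^2/\mu$ if $\mu>\tau^2(e^{2\kappa}-1)$, and infinite if $\mu<\tau^2(e^{2\kappa}-1)$.*

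**Remark 3.1 (Value of the Outcome).** Let $b$ be flat and suppose that
$$
\tau^2<\frac{\mu}{e^{2\kappa K/(K-1)}-1}<\sigma_V^2 .
$$
This range is nonempty whenever $\rho\ne0$. By Theorem 2.3, no first-stage learner makes $K$-fold DML uniformly root-$N$ consistent. By Theorem 3.1, with $\lambda_2$ close to $K/(K-1)$, joint selection with the same score and the same folds attains Chamberlain's bound.

**Remark 3.2 (Number of Folds).** In CCDDHNR the choice of $K$ does not affect the limit, and in Velez (2024) it affects DML2 at second order. Here it enters the threshold for root-$N$ consistency.

### 3.2. Correlated Instruments

With correlated instruments, many different subsets can be predictive. We therefore combine fits instead of selecting one.

**Definition 3.2 (Subspace Learner).** The input is a sample from the model
$$
R=aZ'\beta+e,\qquad e\sim N(0,\Gamma), \tag{3.1}
$$
where $R$ has one or two coordinates and the last coordinate of $a$ is 1. Use the following prior. The support of $\beta$ is uniform among sets of size $s$, and $\beta$ is uniform in the ball of radius $2C_0$ on that support. Independently, $(a,\Gamma)$ is uniform subject to $\|a\|,\|\Gamma\|,\|\Gamma^{-1}\|\le C_1$, for a sufficiently large constant $C_1$.

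1. Set aside $\lfloor\sqrt N\rfloor$ observations. Let $\nu_i$ be the posterior given the first $i-1$ of the remaining ones.
2. Draw $\ell=\lfloor\log N\rfloor$ indices $i$ independently and uniformly. For each, draw $\ell$ independent values of $\beta$ from $\nu_i$. Let $\mathcal H$ be the span of all the draws.
3. On the observations set aside, regress the last coordinate of $R$ on $Z$, restricting the coefficient to $\mathcal H$.

**Definition 3.3 (DML with the Subspace Learner).**

1. Apply the learner to $R=(Y,D)'$ on all but $\lfloor\sqrt N\rfloor$ observations. Use the fitted instrument on the omitted observations to obtain an IV estimate $\check\theta$. Let $\check\gamma$ be the full-sample coefficient from regressing $D$ on $Y-D\check\theta$.
2. Draw $\omega$ uniformly from $[0,1]$. Round $\check\theta$ and $\check\gamma$ down to the grid $(\omega+\mathbb Z)/\log N$, obtaining $\bar\theta$ and $\bar\gamma$.
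3. Obtain $\hat\beta_k$ by applying the learner on $I_k^c$ to $R=D-\bar\gamma(Y-D\bar\theta)$.

The fits may now differ across folds even in the limit. Normality holds for another reason: the response in step 3 is nearly independent of $U$.

**Theorem 3.2 (Unknown Instrument Covariance).** *Let $\underline\mu_K=\mu-\tau^2(e^{2\kappa K/(K-1)}-1)$. If $\underline\mu_K>0$, then uniformly over $\mathcal P_N$,*
$$
\sqrt{N\hat\mu}\,(\tilde\theta-\theta)/\hat\sigma\leadsto N(0,1),\qquad \hat\mu\ge\underline\mu_K-o_P(1).
$$

No lower bound on the eigenvalues of $\Sigma$ is needed. Under either Theorem 3.1 or Theorem 3.2, normal intervals with standard error $\hat\sigma/\sqrt{N\hat\mu}$ are uniformly valid.

## 4. Inference in Randomized Experiments

Another problem for which CCDDHNR require only consistency is partially linear regression with a known conditional mean of the treatment. Consider
$$
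Y=D\theta+Z'\beta+U, \tag{4.1}
$$
where $Z\sim N(0,I_p)$, $U\sim N(0,\tau^2)$ and $D$ are independent. The treatment has a fixed law with mean zero and variance $\sigma_D^2\in(0,\infty)$. A centered binary assignment is an example.

**Theorem 4.1 (Efficiency Bound for Regression Adjustment).** *Over the laws (4.1) with $|\theta-\theta_0|\le\delta_N$ and $s$-sparse $\beta$ satisfying $\|\beta\|^2=\mu$, the minimax variance is*
$$
\min\{\tau^2+\mu,\ \tau^2e^{2\kappa}\}/\sigma_D^2 .
$$
*It is approached, as $K\to\infty$ and $\lambda_2\downarrow1$, by $\sum_iD_i(Y_i-\hat\eta_i)/\sum_iD_i^2$, where $\hat\eta_i$ comes from Definition 3.1 with $Y$ in place of $D$ in step 3.*

Wager et al. (2016) express the variance of regression-adjusted estimators through the prediction risk of the adjustment. Theorem 4.1 gives the optimum over all estimators. Ignorance of the relevant covariates multiplies the oracle variance by exactly $e^{2\kappa}$, until the unadjusted estimator becomes minimax.

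## Appendix: Proofs of Results

We prove uniform statements along an arbitrary sequence of laws in the relevant class, and take $N$ large. Note that $s=o(N)$. We use the following standard facts.

**(F1)** If $G\sim N(0,\sigma^2I)$ is independent of $X$ and $|x|\le1$, then $\mathrm{KL}(xX+\sqrt{1-x^2}\,G\,\|\,G)\le x^2\,\mathrm{KL}(X\|G)$ (Stam, 1959; Gross, 1975).

**(F2)** In a smooth family indexed by $h\in[-H,H]$ with Fisher information at most $\mathcal I$, the maximal mean squared error of any estimator is at least $(\mathcal I+\pi^2/H^2)^{-1}$. This is the van Trees inequality with a squared-cosine prior (Gill and Levit, 1995).

**(F3)** For $f\le n$, the singular values of an $n\times f$ standard Gaussian matrix lie within $\sqrt f+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(F4)** If $W_1,W_2$ are independent standard $2\times2$ Wishart matrices with $k\ge2$ and $f\ge1$ degrees of freedom, then $\{\det W_1/\det(W_1+W_2)\}^{1/2}\sim\mathrm{Beta}(k-1,f)$ (Anderson, 2003, Section 8.4).

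### A.1. Useful Lemmas

**Lemma A.1 (A Diffuse Signal Is Nearly Independent of the Design).** *Let $c\in\mathbb R^{k}$ and $w=\|c\|^2$. Take $k$ disjoint blocks of $m$ coordinates. Form $\beta$ by placing $c_j$ at a uniformly drawn position of block $j$, independently over $j$. Let $B_i=Z_i'\beta+\xi_i$ for $i\le N$, where $Z_i\sim N(0,I_p)$, $\xi_i\sim N(0,\tau_i^2)$ and $\beta$ are independent, and $\tau_i>0$. Put $v_i=\tau_i^2+w$. Suppose that, for some $\lambda\in(0,1)$,*
$$
\frac12\sum_{i=1}^N\log\frac{v_i}{v_i-\|c_T\|^2}\le\lambda|T|\log m\quad\text{for all }T\subset[k]. \tag{A.1}
$$
*Then $I(\mathbf Z;\mathbf B)\le\alpha^{-1}km^{-\alpha^2}$, where $\alpha=(1-\lambda)/2$.*

**Proof.** Marginally the $B_i$ are independent $N(0,v_i)$. Write $\phi_v$ for the $N(0,v)$ density. For a vector of positions $u$, define
$$
\mathcal L_{u,T}=\prod_{i=1}^N\frac{\phi_{v_i-\|c_T\|^2}\big(B_i-\sum_{j\in T}c_jZ_{i,u_j}\big)}{\phi_{v_i}(B_i)} .
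$$
Then $I(\mathbf Z;\mathbf B)=\mathrm E\log\big(m^{-k}\sum_{u'}\mathcal L_{u',[k]}\big)$.

Condition on the true positions $u$, the corresponding columns of $\mathbf Z$, and $\mathbf B$. The other columns remain independent and standard Gaussian. If $u'$ agrees with $u$ exactly on $T$, Gaussian convolution shows that $\mathcal L_{u',[k]}$ has conditional mean $\mathcal L_{u,T}$. The fraction of such $u'$ is at most $m^{-|T|}$. Jensen's inequality, used twice, and subadditivity of $x\mapsto x^\alpha$ give
$$
I(\mathbf Z;\mathbf B)\le\mathrm E\log\sum_Tm^{-|T|}\mathcal L_{u,T}\le\frac1\alpha\log\sum_Tm^{-\alpha|T|}\,\mathrm E\mathcal L_{u,T}^\alpha .
$$

Let $x_i=\|c_T\|^2/v_i$. The logarithm of the $i$th factor of $\mathcal L_{u,T}$ is $-\frac12\log(1-x_i)+\frac12(g_1^2-g_2^2)$, where $g_1,g_2$ are standard normal with correlation $\sqrt{1-x_i}$. Factoring the difference of squares shows that the second term is distributed as $\sqrt{x_i}$ times a product of two independent standard normals. Hence
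$$
\mathrm E\mathcal L_{u,T}^\alpha=\prod_i(1-x_i)^{-\alpha/2}(1-\alpha^2x_i)^{-1/2}\le\prod_i(1-x_i)^{-\alpha(1+\alpha)/2}\le m^{\alpha(1+\alpha)\lambda|T|},
$$
by $(1-x)^{\alpha^2}\le1-\alpha^2x$ and (A.1). Since $1-(1+\alpha)\lambda\ge\alpha$, the sum over $T$ is at most $(1+m^{-\alpha^2})^k$. ∎

In the next lemma we identify $[s]$ with the set $S_0$ of positions that carry the profile.

**Lemma A.2 (Joint Selection).** *Under $\mathcal P_N(b)$, the fits in Definition 3.1 satisfy $\|\hat\beta_k-\beta_{T_\Lambda}\|=o_P(1)$. The same holds in model (4.1) for the fits in Theorem 4.1.*

**Proof.** Drop the index $k$, and put $n=N(K-1)/K$ and $\bar s=\lfloor N/\sqrt L\rfloor\ge s$. A linear map with determinant $\pm1$ takes $(Y,D)$ to a pair $(A,B)$ with $B=Z'\beta+\xi$, where $A,\xi,Z$ are independent and $\mathrm{Var}(\xi)\to\tau^2$. In (1.1), $A=U$ and $\xi$ is the residual of $V$ on $U$. In (4.1), $A=D$ and $\xi=U$. The map leaves the selection criterion unchanged. Let $\Pi_S$ be the projection on the columns $S$ of the training design.

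**Step 1 (Relevant instruments).** The empirical Gram matrix of $(Z_{S_0},A,\xi)$, with $A$ and $\xi$ standardized, is $I+o_P(1)$ in operator norm. This follows from (F3), the law of large numbers, and the fact that the off-diagonal block has expected squared Frobenius norm $2s/n$. Thus all linear combinations of these variables have empirical second moment $1+o_P(1)$ times their variance, uniformly. The same then holds for residual variances. So, uniformly over $T\subset S_0$,
$$
\log\det\hat\Omega(T)=\log\mathrm{Var}(A)+\log r(T)+o_P(1). \tag{A.2}
$$

**Step 2 (Irrelevant instruments).** For $T\subset S_0$ and $F\subset S_0^c$ with $|T|+|F|\le\bar s$, let $f=|F|$ and
$$
g(T,F)=\log\det\hat\Omega(T)-\log\det\hat\Omega(T\cup F)\ge0 .
$$
Suppose $f\ge1$, and condition on the variables in Step 1. After projecting out the columns $T$, the columns $F$ span a uniformly random $f$-dimensional subspace of a space of dimension $n-|T|$. The gain $g$ depends only on the position of this subspace relative to the plane spanned by the two residual vectors. By rotation invariance, we may instead fix the subspace and take the two vectors to be standard Gaussian. Then (F4) gives $e^{-g/2}\sim\mathrm{Beta}(n-|T|-f-1,f)$.

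The order-statistic representation gives $\mathrm P(\mathrm{Beta}(j,f)\le y)\le\binom{j+f-1}{f-1}y^j$. Hence
$$
\mathrm P(g(T,F)\ge x)\le\binom nf e^{-(n-\bar s-1)x/2}.
$$
There are at most $2^s\binom pf$ pairs with $|F|=f$. Uniformly over $f\le\bar s$,
$$
\log\Big\{2^s\binom pf\binom nf\Big\}\le fL+2f\log(eN/f)+s=fL+o(N).
$$
Fix $\lambda_0\in(K/(K-1),\lambda_1)$. A union bound gives, uniformly over all pairs,
$$
g(T,F)\le2\lambda_0|F|L/N+o_P(1). \tag{A.3}
$$

**Step 3 (The selected set).** Write $\hat T=\hat S\cap S_0$ and $\hat F=\hat S\setminus S_0$. Comparing the criterion at $\hat S$ and $\hat T$ gives $2\Lambda|\hat F|L/N\le g(\hat T,\hat F)$. By (A.3), both sides are $o_P(1)$. Comparing $\hat S$ with $T_\Lambda$ and using (A.2) then gives
$$
\varphi_\Lambda(\hat T)\le\varphi_\Lambda(T_\Lambda)+o_P(1). \tag{A.4}
$$

**Step 4 (The fit).** Let $\mathbf e$ be the response vector of the final regression minus $\mathbf Z\beta_{\hat T}$. Then $\mathbf Z(\hat\beta-\beta_{\hat T})=\Pi_{\hat S}\mathbf e$, and Step 1 gives $\|\Pi_{\hat T}\mathbf e\|^2=o_P(n)$. The eigenvalues of $\hat\Omega(\hat T)^{-1}\hat\Omega(\hat S)$ lie in $(0,1]$ and have product $e^{-g(\hat T,\hat F)}$, so each is at least this product. Therefore
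$$
\|\Pi_{\hat S}\mathbf e\|^2-\|\Pi_{\hat T}\mathbf e\|^2\le(1-e^{-g(\hat T,\hat F)})\|\mathbf e\|^2=o_P(n).
$$
With probability tending to one, $S_0\cup\hat F$ belongs to a deterministic family of $e^{o(N)}$ sets of size $o(N)$. By (F3), all the corresponding submatrices have smallest singular value at least $\sqrt n/2$ with probability tending to one. Thus $\|\hat\beta-\beta_{\hat T}\|=o_P(1)$.

**Step 5 (The random penalty).** Let $\chi(T)=2|T|L/N$, which is bounded on subsets of $S_0$. Choose $\epsilon=\epsilon_N\to0$ so that the error in (A.4) is at most $\epsilon^2$ with probability tending to one. On that event,
$$
\varphi_\Lambda(\hat T)\le\varphi_\Lambda(T_{\Lambda\pm\epsilon})+\epsilon^2,\qquad \varphi_{\Lambda\pm\epsilon}(T_{\Lambda\pm\epsilon})\le\varphi_{\Lambda\pm\epsilon}(\hat T).
$$
Adding these inequalities gives $\chi(T_{\Lambda+\epsilon})-\epsilon\le\chi(\hat T)\le\chi(T_{\Lambda-\epsilon})+\epsilon$. The map $\lambda\mapsto\chi(T_\lambda)$ is bounded and monotone, and $\Lambda$ is uniform, so $\mathrm E[\chi(T_{\Lambda-\epsilon})-\chi(T_{\Lambda+\epsilon})]=O(\epsilon)$. Hence $\chi(\hat T)-\chi(T_\Lambda)=o_P(1)$. With (A.4), this gives $r(\hat T)-r(T_\Lambda)=o_P(1)$.

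Put $x=\|b_{\hat T\setminus T_\Lambda}\|^2$ and $y=\|b_{T_\Lambda\setminus\hat T}\|^2$. We have just shown that $x-y=o_P(1)$. Since $r(\hat T\cap T_\Lambda)\,r(\hat T\cup T_\Lambda)=r(\hat T)r(T_\Lambda)-xy$,
$$
2\varphi_\Lambda(T_\Lambda)\le\varphi_\Lambda(\hat T\cap T_\Lambda)+\varphi_\Lambda(\hat T\cup T_\Lambda)=\varphi_\Lambda(\hat T)+\varphi_\Lambda(T_\Lambda)+\log\Big(1-\frac{xy}{r(\hat T)r(T_\Lambda)}\Big).
$$
By (A.4), $xy=o_P(1)$. Therefore $x+y=o_P(1)$, and Step 4 completes the proof. ∎

**Lemma A.3 (Subspace Learner).** *Apply Definition 3.2 to $n$ observations from (3.1), where $n\asymp N$ and $\kappa N/n\to\kappa'$. Suppose that $Z\sim N(0,\Sigma)$ is independent of $e$, $\|\Sigma\|\le C_0$, $\beta$ is $s$-sparse with $\|\beta\|\le3C_0/2$, and $\|a\|,\|\Gamma\|,\|\Gamma^{-1}\|\le C_1/2$. Let $\bar\beta$ be the projection of $\beta$ on $\mathcal H$ in $\|\cdot\|_\Sigma$. Then the output $\hat\beta$ satisfies*
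$$
\|\hat\beta-\bar\beta\|_\Sigma=o_P(1),\qquad \|\beta-\bar\beta\|_\Sigma^2\le\frac{e^{2\kappa'}-1}{a'\Gamma^{-1}a}+o_P(1).
$$

**Proof.** Given $\mathcal H$, the last step of the learner is a Gaussian linear regression with at most $\ell^2$ regressors, $\lfloor\sqrt N\rfloor$ observations and bounded error variance. This gives the first claim. For the second, let $n$ now denote the number of observations not set aside, which does not change $\kappa'$.

**Step 1 (Some posterior predicts well).** Let $f(r|z)$ be the true conditional density of $R$, and let $q_i=\int f_\vartheta\,d\nu_i(\vartheta)$ be the predictive density, where $\vartheta$ collects the parameters. Let $\mathcal U$ be the $\epsilon_N$-neighborhood of the true parameter within a support of size $s$ containing that of $\beta$. If $\epsilon_N\to0$ slowly, $\mathcal U$ has prior mass at least $e^{-\kappa N-o(N)}$, because $\log\binom ps\le sL+o(N)$. Also $\sup_{\vartheta\in\mathcal U}\mathrm E|\log(f/f_\vartheta)|\to0$.

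The product of the $q_i(R_i|Z_i)$ is the marginal likelihood. Restricting its integral to $\mathcal U$ and applying Jensen's inequality gives
$$
\sum_{i=1}^n\log\frac{f}{q_i}(R_i|Z_i)\le\kappa N+o_P(N).
$$
The summands have bounded second moments given the past, since $q_i\le C$ and $-\log q_i\le\int-\log f_\vartheta\,d\nu_i$. Their conditional means $d_i$ are nonnegative. Chebyshev's inequality for martingales gives $n^{-1}\sum_id_i\le\kappa'+o_P(1)$.

For each $\epsilon>0$, the fraction of indices with $d_i\le\kappa'+\epsilon$ is therefore bounded away from zero with probability tending to one. Let $i$ be the drawn index with the smallest $d_i$. As $\ell\to\infty$, we have $d_i\le\kappa'+o_P(1)$. Write $q=q_i$.

**Step 2 (The prediction depends mainly on $\mathcal H$).** For the analysis, change coordinates so that $\Sigma=I$. All coefficient vectors remain bounded. Let $Q$ be the second-moment matrix of the coefficient vector under $\nu_i$, and $\hat Q$ its empirical version from the $\ell$ draws. Then $\mathrm E\|Q-\hat Q\|^2\le C/\ell$, by bounding the Frobenius norm.

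Condition on the data and the draws, and let $(R,Z)$ be a new observation. The gradient of $q(r|z)$ in $z$ is a $\nu_i$-average of coefficient vectors with bounded scalar weights. For a unit vector $u\perp\mathcal H$ we have $u'\hat Qu=0$, so
$$
(u'\nabla_zq)^2\le C\,u'Qu\le C\|Q-\hat Q\|.
$$
Let $Z_{\mathcal H}$ be the projection of $Z$ on $\mathcal H$, and put $\bar q(r|Z)=\mathrm E[q(r|Z)\mid Z_{\mathcal H}]$. Apply the Gaussian Poincaré inequality, $\mathrm{Var}(g)\le\mathrm E\|\nabla g\|^2$, conditionally on $Z_{\mathcal H}$. It gives
$$
\mathrm E\{q(r|Z)-\bar q(r|Z)\}^2\le C\|Q-\hat Q\|\quad\text{for every }r .
$$
Since $f\le C$ and $R$ is tight, integrating over bounded sets of $r$ shows that $(q-\bar q)(R|Z)\to0$ in probability.

**Step 3 (Comparison with Gaussian prediction).** Let $f_{\mathcal H}$ be the true density of $R$ given $Z_{\mathcal H}$. It is Gaussian with covariance $\Gamma+\|\beta-\bar\beta\|_\Sigma^2aa'$. Fix $\epsilon>0$. The positive part of $\log\{q/(\bar q+\epsilon f_{\mathcal H})\}$ is at most $|q-\bar q|/(\epsilon f_{\mathcal H})$, which tends to zero in probability. It is also at most $C+|\log(\epsilon f_{\mathcal H})|$, which is bounded in $L^2$. Its conditional mean is therefore $o_P(1)$.

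Moreover, $\bar q$ is a conditional density given $Z_{\mathcal H}$, so Jensen's inequality gives $\mathrm E\log\{(\bar q+\epsilon f_{\mathcal H})/f_{\mathcal H}\}\le\log(1+\epsilon)$. As $\epsilon$ is arbitrary, $\mathrm E\log(q/f_{\mathcal H})\le o_P(1)$. Consequently
$$
\tfrac12\log\big(1+\|\beta-\bar\beta\|_\Sigma^2\,a'\Gamma^{-1}a\big)=\mathrm E\log\frac f{f_{\mathcal H}}=d_i+\mathrm E\log\frac q{f_{\mathcal H}}\le\kappa'+o_P(1).
$$
This is the second claim. ∎

### A.2. Proof of Theorem 2.2

**Step 1 (The prior).** Form $s$ blocks of $m=\lfloor p/s\rfloor\ge e^L$ coordinates. For $j\in T_\lambda$, place $b_j$ at the first position of block $j$, and call the resulting vector $\beta_1$. For $j\notin T_\lambda$, place $b_j$ at a uniformly drawn position of block $j$, and call the resulting vector $\beta_2$. Let $w=\|\beta_2\|^2=\mu-\mu_\lambda$ and $r=\tau^2+w$.

For $T$ disjoint from $T_\lambda$, the inequality $\varphi_\lambda(T_\lambda)\le\varphi_\lambda(T_\lambda\cup T)$ reads
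$$
\frac N2\log\frac r{r-\|b_T\|^2}\le\lambda|T|L .
$$
The logarithm equals $\int_0^{\|b_T\|^2}(\tau^2+w-y)^{-1}dy$. Replacing $\tau^2$ by $\tau_0^2\le\tau^2$ multiplies the integrand by at most $\tau^2/\tau_0^2$. So for every $\tau_0^2\in[\sqrt\lambda\,\tau^2,\tau^2]$, Lemma A.1 applies with $\sqrt\lambda$ in place of $\lambda$. With $\alpha=(1-\sqrt\lambda)/2$ and independent standard Gaussian $\mathbf G$, it gives
$$
I(\mathbf Z;\mathbf Z\beta_2+\tau_0\mathbf G)\le\Delta_N:=\alpha^{-1}s(N/p)^{\alpha^2}=o(N). \tag{A.5}
$$

**Step 2 (A path in the model).** Fix $t_0>0$ with $(\tau^2+\mu)^2t_0^2/\sigma^2\le(1-\sqrt\lambda)\tau^2$ and $|\gamma|t_0\le1/2$. For $|t|\le t_0$, take independent errors $\xi\sim N(0,\tau^2)$ and $\zeta_t\sim N(0,\sigma^2-t^2wr/\tau^2)$. Set
$$
B=Z'(\beta_1+\beta_2)+\xi,\qquad A=t\{Z'(\beta_1+\beta_2)-w\xi/\tau^2\}+\zeta_t,
$$
and $D=B+\gamma A$, $Y=D\theta_0+A$. Observing $(Y,D)$ is equivalent to observing $(A,B)$.

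Given $\beta_2$, this is model (1.1) with first-stage coefficient $(1+\gamma t)(\beta_1+\beta_2)$, structural coefficient
$$
\theta_t=\theta_0+t/(1+\gamma t),
$$
and error covariance $\Omega_0+O(|t|)$. It belongs to $\mathcal P_N(b)$ when $|t|\le c\delta_N$, for a small $c>0$. Let $\bar P_t$ be the law of the sample averaged over $\beta_2$.

**Step 3 (Comparison with a known instrument).** The law of $(\mathbf Z,\mathbf B)$ does not depend on $t$. Let $Q_t$ keep this law and draw $\mathbf A$, given $(\mathbf Z,\mathbf B)$, from $N(t\mathbf Z\beta_1,\sigma^2I)$. We claim that
$$
\mathrm{KL}(\bar P_t\|Q_t)\le(t/t_0)^2\Delta_N. \tag{A.6}
$$

Put $A_t^\circ=A-tZ'\beta_1$ and $B^\circ=B-Z'\beta_1$. Marginally these are independent normals with variances $\sigma^2$ and $r$, independent across observations. Given $(\mathbf Z,\mathbf B)$, the vector $\mathbf A_t^\circ$ is distributed as $(t/t_0)\mathbf A^\circ_{t_0}+\sigma(1-t^2/t_0^2)^{1/2}\mathbf G$. By (F1) and the chain rule,
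$$
\mathrm{KL}(\bar P_t\|Q_t)\le(t/t_0)^2\,I(\mathbf A^\circ_{t_0};\mathbf Z,\mathbf B^\circ)\le(t/t_0)^2\,I(\mathbf Z;\mathbf A^\circ_{t_0},\mathbf B^\circ).
$$

The pair $(A^\circ_{t_0},B^\circ)$ is an invertible linear function of
$$
A^*=A^\circ_{t_0}-t_0B^\circ\quad\text{and}\quad B^*=\frac{t_0A^\circ_{t_0}/\sigma^2+B^\circ/r}{t_0^2/\sigma^2+1/r}.
$$
The variable $A^*$ is a linear function of the errors alone and is uncorrelated with $B^*$. It is therefore independent of $(Z,\beta_2,B^*)$. The variable $B^*$ equals $Z'\beta_2$ plus independent Gaussian noise with variance
$$
\frac r{1+rt_0^2/\sigma^2}-w\in[\tau^2-r^2t_0^2/\sigma^2,\ \tau^2]\subset[\sqrt\lambda\,\tau^2,\tau^2].
$$
So the last mutual information equals $I(\mathbf Z;\mathbf B^*)$, and (A.5) proves (A.6).

**Step 4 (Conclusion).** Let $H=\sqrt M/2$ and $t=h/\sqrt N$ with $|h|\le H$. By (A.6) and Pinsker's inequality, the total variation distance between $\bar P_t$ and $Q_t$ tends to zero uniformly in $h$. The Fisher information for $h$ in $Q_t$ is $\mu_\lambda/\sigma^2$.

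Given an estimator $\hat\theta$, let $\hat h$ be $\sqrt N(\hat\theta-\theta_0)$ clipped to $[-H,H]$. Since $\sqrt N(\theta_t-\theta_0)=h+o(1)$,
$$
(\hat h-h)^2\le\{N(\hat\theta-\theta_t)^2\wedge M\}+o(1).
$$
The loss is bounded, so (F2) under $Q_t$ proves part (a).

If $\mu_\lambda=0$, then $Q_t=\bar P_0$ for all $t$. Take $t=c\min\{1,\Delta_N^{-1/2}\}$ with $c$ small. By (A.6), $\bar P_t$ and $\bar P_0$ are within $1/2$ in total variation. Under one of them, any estimator errs by at least $|\theta_t-\theta_0|/2\ge t/3$ with probability at least $1/4$. This proves part (b). ∎

### A.3. Proof of Theorem 2.3

Take $(\theta,\Omega)=(\theta_0,\Omega_0)$ and place every entry of $b$ at random in its block, as in Section A.2. Fix $k$. Let $B_i=D_i$ outside $I_k$. Inside $I_k$, let $B_i$ be $D_i$ plus independent Gaussian noise, making the total noise variance $\tau_1^2$. By hypothesis, we can fix $\tau_1$ so large that
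$$
(1-1/K)\log(1+\mu/\sigma_V^2)+K^{-1}\log(1+\mu/\tau_1^2)<2\kappa .
$$
The left side of (A.1) is convex in $|T|$ and vanishes at zero. So (A.1) holds for some $\lambda<1$, and $I(\mathbf Z;\mathbf B)=o(N)$.

Let $u_k$ be the vector $(\hat\eta_i)_{i\in I_k}$ scaled to unit length, or a fixed unit vector if it vanishes. Under the product $Q$ of the marginal laws of $\mathbf Z$ and $\mathbf B$, we have $u_k'\mathbf B_{I_k}\sim N(0,\mu+\tau_1^2)$. For fixed $\epsilon>0$, the event $E=\{|u_k'\mathbf B_{I_k}|>\epsilon\sqrt N\}$ thus has $Q(E)\le e^{-cN}$. The data-processing inequality gives
$$
\mathrm P(E)\le\frac{I(\mathbf Z;\mathbf B)+\log2}{\log(1/Q(E))}\to0 .
$$
The added noise contributes $O_P(1)$, so $u_k'\mathbf D_{I_k}=o_P(\sqrt N)$. Summing over folds gives $|\hat{\boldsymbol\eta}'\mathbf D|\le o_P(\sqrt N)\|\hat{\boldsymbol\eta}\|$.

Now condition on $\beta,\mathbf Z,\mathbf D$ and the learner's randomness. If the denominator is nonzero, $\sqrt N(\tilde\theta-\theta_0)$ is normal with variance
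$$
N\sigma^2(1-\rho^2)\|\hat{\boldsymbol\eta}\|^2/(\hat{\boldsymbol\eta}'\mathbf D)^2,
$$
which diverges in probability. The probability in the theorem therefore tends to one on average over the prior, and so does its supremum. ∎

### A.4. Proof of Theorem 3.1 and Corollary 3.1

Let $\bar\beta=\beta_{T_\Lambda}$, so that $\bar\beta'\beta=\|\bar\beta\|^2=\mu_\Lambda+o(1)$. Apply Chebyshev's inequality in each fold, conditionally on its training sample and $\Lambda$. By Lemma A.2,
$$
\frac{\hat{\boldsymbol\eta}'\mathbf U}{\sqrt N}=\frac1{\sqrt N}\sum_{i=1}^NZ_i'\bar\beta\,U_i+o_P(1),\qquad \frac{\hat{\boldsymbol\eta}'\mathbf D}N=\mu_\Lambda+o_P(1),\qquad\hat\mu=\mu_\Lambda+o_P(1).
$$
Given $\Lambda$, the variables $Z_i'\bar\beta/\|\bar\beta\|$ are standard normal and independent of the $U_i$. The central limit theorem gives the claim with $\sigma$ in place of $\hat\sigma$. Consistency of $\tilde\theta$ then gives $\hat\sigma\to_P\sigma$.

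For the corollary, let $\lambda\uparrow1$ in Theorem 2.2(a). If $\mu_*>0$, also let $K\to\infty$ and $\lambda_2\downarrow1$ in Theorem 3.1, after taking the limit in $N$. For the flat profile, $\varphi_\lambda(T)$ is strictly concave in $|T|$, so $T_\lambda$ is either empty or $[s]$. The second case occurs eventually if $\log(1+\mu/\tau^2)>2\lambda\kappa$, and the first if the inequality is reversed. ∎

### A.5. Proof of Theorem 3.2

**Step 1 (The pilot).** For $R=(Y,D)'$, model (3.1) holds with $a=(\theta,1)'$. The change of variables in the proof of Lemma A.2 shows that $a'\Gamma^{-1}a\to1/\tau^2$. By Lemma A.3, the pilot instrument has variance $O_P(1)$ and covariance with $D$ at least $\underline\mu_K-o_P(1)$. Hence $\check\theta$ and $\check\gamma$ are within $O_P(N^{-1/4})$ of $\theta$ and $\mathrm{Cov}(U,V)/\mathrm{Var}(U)$.

The grid has mesh $1/\log N$ and an independent uniform shift. With probability tending to one, rounding the estimates therefore gives the same result as rounding the true values. We may thus condition on $\omega$ and treat $(\bar\theta,\bar\gamma)$ as deterministic and within $o(1)$ of the true values.

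**Step 2 (The final estimator).** The response in step 3 of Definition 3.3 is $\bar cZ'\beta+\xi$, where $\bar c=1-\bar\gamma(\theta-\bar\theta)\to1$ and $\xi=\bar cV-\bar\gamma U$. We have $\mathrm{Var}(\xi)\to\tau^2$ and $\mathrm{Cov}(U,\xi)\to0$. Lemma A.3, with $\kappa'=\kappa K/(K-1)$, gives
$$
\hat\beta_k'\Sigma\beta=\|\hat\beta_k\|_\Sigma^2+o_P(1),\qquad \underline\mu_K-o_P(1)\le\|\hat\beta_k\|_\Sigma^2\le\mu+o_P(1).
$$
Conditional laws of large numbers in each fold yield $\hat{\boldsymbol\eta}'\mathbf D/N=\hat\mu+o_P(1)$ and $\hat\mu\ge\underline\mu_K-o_P(1)$.

Write $U=t\xi+\zeta$, where $t\to0$ and $\zeta$ is Gaussian and independent of $(Z,\xi)$. Conditioning on the training sample in each fold gives $\hat{\boldsymbol\eta}'\boldsymbol\xi=O_P(\sqrt N)$. The vector $\hat{\boldsymbol\eta}$ is independent of $\boldsymbol\zeta$, so $\hat{\boldsymbol\eta}'\boldsymbol\zeta$ is conditionally $N(0,N\hat\mu\,\mathrm{Var}(\zeta))$, and $\mathrm{Var}(\zeta)\to\sigma^2$. Since $\tilde\theta-\theta=\hat{\boldsymbol\eta}'\mathbf U/\hat{\boldsymbol\eta}'\mathbf D$, the claim follows as in Section A.4. ∎

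### A.6. Proof of Theorem 2.1

If (1.2) is finite, Theorem 3.2 gives a uniformly root-$N$ consistent estimator and $\limsup_N\mathcal R_N(M)\le\sigma^2/\underline\mu_K$ for all large $K$. Letting $K\to\infty$ proves the upper bound.

If $\kappa=0$, the lower bound follows from Theorem 2.2(a) and $\mu_\lambda\le\mu$. Suppose that $\kappa>0$, so that $s\to\infty$. Take $w\in(0,\mu]$ with $w<\tau^2(e^{2\kappa}-1)$, and $\lambda<1$ with $\log(1+w/\tau^2)<2\lambda\kappa$. Consider the profile
$$
b_1^2=\mu-w,\qquad b_2^2=\dots=b_s^2=w/(s-1). \tag{A.7}
$$
Suppose $T$ contains a fraction $x>0$ of the last $s-1$ entries. By convexity, removing them raises $\log r(T)$ by at most
$$
\log\frac{\tau^2+w}{\tau^2+w-xw}\le x\log(1+w/\tau^2).
$$
It lowers the penalty by $2\lambda x(s-1)L/N$, which is strictly larger for large $N$. Hence $T_\lambda\subset\{1\}$ and $\mu_\lambda\le\mu-w$.

Apply Theorem 2.2(a), which uses only laws with $\Sigma=I_p$, and let $w$ increase to its supremum. This gives
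$$
\liminf_N\mathcal R_N(M)\ge\big\{[\mu-\tau^2(e^{2\kappa}-1)]_+/\sigma^2+4\pi^2/M\big\}^{-1}.
$$
Letting $M\to\infty$ proves the lower bound. If the positive part vanishes, the right side is $M/(4\pi^2)$. Uniform root-$N$ consistency would make the left side $o(M)$ as $M\to\infty$, so it is impossible. ∎

### A.7. Proof of Theorem 4.1

**Step 1 (Upper bound).** By Lemma A.2 and the argument in Section A.4, $\sqrt N$ times the estimation error is
$$
\frac1{\sigma_D^2\sqrt N}\sum_{i=1}^ND_i\{U_i+Z_i'(\beta-\beta_{T_\Lambda})\}+o_P(1).
$$
Given $\Lambda$, the leading term is asymptotically normal with variance $r(T_\Lambda)/\sigma_D^2$. Clearly $r(T_\Lambda)\le\tau^2+\mu$. Also, $\varphi_\Lambda(T_\Lambda)\le\varphi_\Lambda([s])$ gives $r(T_\Lambda)\le\tau^2e^{2\lambda_2sL/N}$. Now let $K\to\infty$ and $\lambda_2\downarrow1$, after the limit in $N$.

**Step 2 (Lower bound).** Use the prior in Step 1 of Section A.2. Let $f_u$ be the density of $\mathbf Z\beta_2+\sqrt u\,\mathbf G$ given $\mathbf Z$. Write $\mathsf h(u)$ for its expected entropy, and let $J(u)=\mathrm E\|\nabla\log f_u\|^2$. Given $(\mathbf Z,\mathbf D)$, the mixture is a location family in the direction $\mathbf D$. The entries of $\mathbf D$ are centered, independent of each other, and independent of $(\mathbf Z,\beta_2,\mathbf U)$. The Fisher information for $\theta$ is therefore $\sigma_D^2J(\tau^2)$.

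De Bruijn's identity states that $\mathsf h'(u)=J(u)/2$, and $J$ is nonincreasing (Stam, 1959). Moreover,
$$
\mathsf h(u)=\tfrac N2\log\{2\pi e(u+w)\}-I(\mathbf Z;\mathbf Z\beta_2+\sqrt u\,\mathbf G).
$$
For fixed $u\in[\sqrt\lambda\,\tau^2,\tau^2)$, (A.5) thus gives
$$
\frac{\tau^2-u}2J(\tau^2)\le\mathsf h(\tau^2)-\mathsf h(u)\le\frac N2\,\frac{\tau^2-u}{u+w}+o(N).
$$
Letting $u\uparrow\tau^2$ shows that $J(\tau^2)\le N/r(T_\lambda)+o(N)$. By (F2) and clipping as in Section A.2,
$$
\mathcal R_N(M)\ge\{\sigma_D^2/r(T_\lambda)+4\pi^2/M\}^{-1}-o(1).
$$
The profiles (A.7) bring $r(T_\lambda)$ up to any value below $\min\{\tau^2+\mu,\tau^2e^{2\kappa}\}$. When $\kappa=0$, the bound $r(T_\lambda)\ge\tau^2$ suffices. Letting $M\to\infty$ completes the proof. ∎
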